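# A short proof that modified Gram–Schmidt with reorthogonalization is orthogonal to working precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud and Langou gave an explicit bound on the loss of orthogonality in the square root–free modified Gram–Schmidt algorithm with one reorthogonalization, applied to a real, numerically nonsingular matrix with $n$ columns. We derive their theorem from the standard floating-point model, without underflow or overflow, using one elementary lemma and three short steps. The simplification comes from running the induction on the largest inner product between two computed directions instead of on a spectral norm. Both the assumption and the bound improve by a factor of at least $\sqrt n$. Under the same assumption, the argument covers selective reorthogonalization with their $L$-criterion, $0<L<1$, for the square root–free modified and classical algorithms.

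## Introduction

Consider a real $m\times n$ matrix $A=(a_1,\dots,a_n)$ of rank $n$. The classical and modified Gram–Schmidt algorithms (CGS and MGS) orthogonalize each column against the vectors already obtained. We call one such pass a *sweep*. In floating-point arithmetic a single sweep may leave a vector far from orthogonal to its predecessors, so the algorithms CGS2 and MGS2 sweep every column twice.

For two vectors, the sufficiency of two sweeps goes back to Kahan; see Parlett [10]. Early studies for $n$ vectors are due to Abdelmalek [1], Daniel et al. [4], and Hoffmann [9]. Giraud, Langou, and Rozložník [6] treated CGS2 and MGS2 on numerically nonsingular matrices. The result that concerns us is Theorem 1.1 of Giraud and Langou [5]. It says that if $0<L<1$ and

$$10\,n^{5/2}(4.5m+2)\,u\,\kappa(A)\le L(1-L),\tag{0.1}$$

where $u$ is the unit round-off, then the normalized output $Q$ of MGS2 without square roots satisfies

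$$\|I-Q^TQ\|\le \frac{2.61}{1-L}\,n^{3/2}(n+1+2.5m)\,u.\tag{0.2}$$

The proof in [5] extends Björck's analysis of MGS [3]. It uses a floating-point theorem of Pythagoras, a bound on the cancellation in each sweep, a triangular matrix equation for the loss of orthogonality, and a bound on the inverse of a diagonally dominant matrix.

A different route was taken for CGS2 by Giraud et al. [7]. It assumes a normwise bound on the loss of orthogonality, and then estimates the relative orthogonality after the first sweep, the cancellation in the second, and the relative orthogonality after the second. Barlow and Smoktunowicz [2] developed this approach for a block algorithm, to first order in $u$. Thomas et al. [12, section 3] applied it, with unspecified constants, to an algorithm that agrees with MGS2 in exact arithmetic.

We carry only one assertion through the induction: $|q_i^Tq_k|\le\omega$ for $i\ne k$, with a fixed $\omega$. Suppose that a sweep turns $x$ into $y$, and that the moduli of its coefficients add up to $s$. The triangle inequality then gives

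$$|q_i^Ty|\le\omega s+\text{rounding errors}.$$

If $s\le L\|y\|$, the new direction inherits at most $L\omega$ from the earlier ones, which leaves $(1-L)\omega$ for the new errors. No spectral information about $Q$, no inverse of a triangular factor, and no Pythagorean identity is needed. Nor do we estimate the cancellation in the first sweep.

Several ingredients are borrowed, although we prove all that we use. The condition $s\le L\|y\|$ is the $L$-criterion of [5]. From that paper we also take the plan of verifying it for the second sweep, and the distance-to-singularity argument, which we apply directly to the final vector. The splitting and summation of the local errors follow Björck [3], and the count of rounding factors is standard [8, Chapter 3]. Pairing a sum of moduli with a maximum is the device behind Varah's bound [13], which [5] uses for a triangular factor. Our contribution is to apply it to the inner products themselves.

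Section 1 contains the complete proof of a stronger form of (0.1)–(0.2). Sections 2 and 3 are extensions. The first treats selective reorthogonalization, and the second treats CGS, for which the validity of the $L$-criterion was left open in [5, section 4].

As in [5], we assume that each operation $+,-,\times,/$ returns its exact result multiplied by some $1+\alpha$ with $|\alpha|\le u$. This excludes underflow and overflow. The entries of $A$ are floating-point numbers, and inner products may be summed in any order. We write $\|\cdot\|$ for the 2-norm, $\sigma$ for the smallest singular value of $A$, and $\kappa(A)=\|A\|/\sigma$.

## 1. An entrywise analysis of MGS2

### 1.1. The algorithm and the theorem

The following two routines make up Algorithm 3 of [5]. We leave out the assembly of the triangular factor, which has no effect on the vectors.

**Algorithm 1** (sweep of $x$ against $v_1,\dots,v_p$)

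> $x_1=x$
>
> **for** $k=1,\dots,p$: $\quad c_k=v_k^Tx_k/d_k,\qquad x_{k+1}=x_k-c_kv_k$
>
> **return** $y=x_{p+1}$

**Algorithm 2** (MGS2 without square roots)

> **for** $j=1,\dots,n$:
>
> $\quad y_j=$ sweep of $a_j$ against $v_1,\dots,v_{j-1}$
>
> $\quad v_j=$ sweep of $y_j$ against $v_1,\dots,v_{j-1}$
>
> $\quad d_j=v_j^Tv_j$

From now on these symbols denote the computed values. As in [5, (1.1)], normalized quantities are defined from them by exact formulas:

$$q_k=\frac{v_k}{\|v_k\|},\qquad Q=(q_1,\dots,q_n),\qquad r_k=c_k\|v_k\|,\qquad s=\sum_{k=1}^p|r_k|.$$

Thus $\|q_k\|=1$ and $c_kv_k=r_kq_k$. The numbers $r_k$ and $s$ belong to the sweep under discussion.

**Theorem 1.1.** *Let $A$ be a real $m\times n$ matrix of rank $n$, let $0<L<1$, and suppose that*

$$22.5\,n^2(m+n)\,u\,\kappa(A)\le L(1-L).\tag{1.1}$$

*Then, in the arithmetic described above, Algorithm 2 produces nonzero vectors $v_1,\dots,v_n$, and*

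$$|q_i^Tq_k|\le\omega:=\frac{4.5(m+n)u}{1-L}\quad(i\ne k),\qquad \|I-Q^TQ\|\le(n-1)\,\omega.\tag{1.2}$$

Since $n\le m$, we have $22.5(m+n)\le10(4.5m+2)$ and $4.5(m+n)\le2.61(n+1+2.5m)$. Hence (0.1) implies (1.1), and (1.2) implies (0.2), each with a factor $\sqrt n$ to spare. Theorem 1.1 therefore contains the theorem of [5] for every $L\in(0,1)$.

The case $n=1$ is trivial, so let $n\ge2$. Put $\eta=2.25(m+n)u$. The definition of $\omega$ and assumption (1.1) can be rewritten as

$$L\omega+2\eta=\omega,\qquad 2.5\,n^2\omega\|A\|\le L\sigma/2.\tag{1.3}$$

In particular, $\eta\le\omega\le1/n$. Also, (1.1) gives $n^2\eta\le1/40$, so $n\eta\le1/80$ and $\eta\le1/160$.

### 1.2. Rounding errors in one sweep

In exact arithmetic with orthonormal $q_k$, a sweep gives $q_i^Ty=0$ and $r_i=q_i^Tx$. The following lemma bounds the defects in both identities by the same quantity.

**Lemma 1.2.** *Assume (1.1) and $n\ge2$. Let $v_1,\dots,v_p$, $p<n$, be nonzero, with $|q_i^Tq_k|\le\omega$ for $i\ne k$. If a sweep against these vectors turns $x$ into $y$, then*

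$$\|y\|\le1.1\|x\|,\qquad \Big\|x-y-\sum_{k=1}^p r_kq_k\Big\|\le\eta\|x\|,\tag{1.4}$$

*and, for $1\le i\le p$,*

$$\max\big\{|q_i^Ty|,\ |r_i-q_i^Tx|\big\}\ \le\ \omega s+\eta\|x\|\ \le\ 1.1\,n\omega\|x\|.\tag{1.5}$$

*Proof.* Let $N=2m+1$ and $\varepsilon=Nu/(1-Nu)$. Since $Nu\le\eta\le1/160$, we have $\varepsilon\le1.01Nu$, and so

$$1.1\big(\varepsilon+2.02(n-1)u\big)\le\eta.\tag{1.6}$$

Each term of an inner product undergoes at most $m$ roundings. The terms of $d_k$ are nonnegative, so $d_k/\|v_k\|^2$ lies between $(1-u)^m$ and $(1+u)^m$. Counting the division as well, we see that $r_k$ is the sum $q_k^Tx_k$ with each term multiplied by a factor in $[(1-u)^N,(1-u)^{-N}]\subset[1-\varepsilon,1+\varepsilon]$. By the Cauchy–Schwarz inequality,

$$|r_k-q_k^Tx_k|\le\varepsilon\|x_k\|.\tag{1.7}$$

The update takes one multiplication and one subtraction per entry. Therefore

$$x_{k+1}=x_k-r_kq_k+\delta_k,\qquad \|\delta_k\|\le u\|x_k-r_kq_k\|+u(1+u)|r_k|.\tag{1.8}$$

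As $I-q_kq_k^T$ is an orthogonal projector, (1.7) bounds both $\|x_k-r_kq_k\|$ and $|r_k|$ by $(1+\varepsilon)\|x_k\|$. Hence $\|\delta_k\|\le2.02u\|x_k\|$ and $\|x_{k+1}\|\le(1+\eta)\|x_k\|$. Because $(1+\eta)^n\le e^{1/80}<1.1$, the numbers $\|x_k\|$, $|r_k|$, and $\|y\|$ are all at most $1.1\|x\|$. By (1.6), then,

$$|r_i-q_i^Tx_i|+\sum_{k=1}^p\|\delta_k\|\le\eta\|x\|.\tag{1.9}$$

Summing (1.8) over all $k$ completes the proof of (1.4). Summing it over $k\ge i$ and over $k<i$, and multiplying by $q_i^T$, gives

$$
\begin{aligned}
q_i^Ty&=-\sum_{k>i}r_k\,q_i^Tq_k+(q_i^Tx_i-r_i)+\sum_{k\ge i}q_i^T\delta_k,\\
r_i-q_i^Tx&=-\sum_{k<i}r_k\,q_i^Tq_k+(r_i-q_i^Tx_i)+\sum_{k<i}q_i^T\delta_k.
\end{aligned}
$$

In each line, the first sum has modulus at most $\omega s$, and the rest is bounded by (1.9). The last inequality in (1.5) follows from $s\le1.1(n-1)\|x\|$ and $\eta\le\omega$. ∎

### 1.3. Lower bound for the new vector

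We argue by induction on the column, starting from $v_1=a_1\ne0$. Fix $j\ge2$, and suppose that $v_1,\dots,v_{j-1}$ are nonzero and that $|q_i^Tq_k|\le\omega$ for distinct $i,k<j$. Lemma 1.2 then applies to every sweep of the first $j$ columns.

For $l\le j$, applying (1.4) to the two sweeps of column $l$ gives a vector $e_l$ with

$$a_l-v_l-e_l\in\operatorname{span}(v_1,\dots,v_{l-1}),\qquad\|e_l\|\le2.1\,\eta\|A\|.$$

The $j$ columns of $(a_1,\dots,a_j)-(e_1,\dots,e_{j-1},e_j+v_j)$ thus lie in $\operatorname{span}(v_1,\dots,v_{j-1})$. This matrix therefore has a null vector $z$ of unit length, and

$$\sigma\le\|(a_1,\dots,a_j)z\|\le\|v_j\|+2.1\,n\eta\|A\|.$$

By (1.3), the last term is at most $\sigma/2$. Hence

$$\|v_j\|\ge\sigma/2>0.\tag{1.10}$$

### 1.4. Upper bound for the coefficients of the second sweep

Let $r_i$ and $s$ refer to the second sweep of column $j$. The vector $y_j$ is the output of the first sweep and the input of the second, so we can use (1.5) once for each:

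$$|r_i|\le|q_i^Ty_j|+|r_i-q_i^Ty_j|\le1.1\,n\omega\big(\|a_j\|+\|y_j\|\big)\le2.5\,n\omega\|A\|.$$

Summing over $i$ and using (1.3) and (1.10), we get

$$s\le2.5\,n^2\omega\|A\|\le L\sigma/2\le L\|v_j\|.\tag{1.11}$$

### 1.5. End of the induction

Let $x$ be the input of the sweep that produced $v_j$. From (1.4) and $s\le L\|v_j\|$ we have $(1-\eta)\|x\|\le(1+L)\|v_j\|$. Since $2\eta=(1-L)\omega\le1-L$, this gives $\|x\|\le2\|v_j\|$. By (1.5) and (1.3), for every $i<j$,

$$|q_i^Tq_j|\le\frac{\omega s+\eta\|x\|}{\|v_j\|}\le L\omega+2\eta=\omega.$$

This closes the induction. Finally, $I-Q^TQ$ is symmetric with zero diagonal. Its 2-norm is at most its largest absolute row sum, which is at most $(n-1)\omega$. Theorem 1.1 is proved. ∎

## 2. Omitting the second sweep

The second sweep served only to secure (1.11). The algorithm MGS2($L$) of [5] omits it, and sets $v_j=y_j$, when the first sweep already satisfies

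$$s\le L\|y_j\|.\tag{2.1}$$

The next result contains the extension of (0.2) to this algorithm given in [5, section 2.1].

**Theorem 2.1.** *Under the assumptions of Theorem 1.1, its conclusions still hold if the second sweep is omitted at any of the columns whose first sweep satisfies (2.1).*

*Proof.* Section 1.3 remains valid, since a column swept only once has $\|e_l\|\le\eta\|A\|$. The last sweep of column $j$ satisfies $s\le L\|v_j\|$, by (2.1) if it is the only sweep and by section 1.4 otherwise. Section 1.5 then applies without change. ∎

Like [5], we read (2.1) as an exact inequality between quantities defined by the stored data. If a program evaluates $s/\|y_j\|$ with relative error at most $\tau<1$, it guarantees (2.1) by using the threshold $(1-\tau)L$.

## 3. The classical algorithm

A *classical sweep* is Algorithm 1 with $c_k=v_k^Tx/d_k$ in place of $c_k=v_k^Tx_k/d_k$. The updates are still performed one after another. Ruhe [11] observed that modified and classical sweeps are, respectively, Gauss–Seidel and Jacobi steps for the normal equations. They differ in which off-diagonal products $q_i^Tq_k$ enter $q_i^Ty$, and the bound $\omega s$ is insensitive to this difference.

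**Theorem 3.1.** *Theorems 1.1 and 2.1 hold, with the same assumptions and constants, when classical sweeps are used.*

*Proof.* Sections 1.3–1.5 and 2 use the sweeps only through Lemma 1.2, so it suffices to prove that lemma for a classical sweep. Relation (1.8) is unchanged, while (1.7) becomes $|r_k-q_k^Tx|\le\varepsilon\|x\|$. In particular, $|r_k|\le1.01\|x\|$.

Let $Q_k=(q_1,\dots,q_k)$. The row sums of $Q_k^TQ_k$ give $\|Q_k\|^2\le1+n\omega\le2$, and hence $\|I-Q_kQ_k^T\|\le1$. Suppose inductively that $\|\delta_l\|\le2.2u\|x\|$ for $l<k$. By (1.6), the vector

$$x_k-r_kq_k=(I-Q_kQ_k^T)x+\sum_{l\le k}(q_l^Tx-r_l)q_l+\sum_{l<k}\delta_l$$

has norm at most $(1+n\eta)\|x\|\le1.02\|x\|$. Then (1.8) gives $\|\delta_k\|\le2.2u\|x\|$ and $\|x_{k+1}\|\le1.1\|x\|$, so these bounds hold for every $k$. Using (1.6) again,

$$|r_i-q_i^Tx|+\sum_{k=1}^p\|\delta_k\|\le\eta\|x\|.$$

Summing (1.8) over all $k$ yields (1.4) and the identity

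$$q_i^Ty=-\sum_{k\ne i}r_k\,q_i^Tq_k+(q_i^Tx-r_i)+\sum_{k=1}^pq_i^T\delta_k.$$

The last two displays, together with $s\le1.1(n-1)\|x\|$, give (1.5). ∎

## Conclusion

When orthogonality is measured entry by entry, the theorem of Giraud and Langou reduces to one estimate for a sweep and three of its consequences. Under assumption (1.1), the new vector has length at least $\sigma/2$. The moduli of the coefficients of the second sweep add up to at most $L$ times that length. A sweep with this last property preserves the bound $\omega$ on the inner products.

These steps improve the assumption and the bound of [5] by a factor $\sqrt n$. For the square root–free algorithms considered here, they also show that the $L$-criterion with $0<L<1$ gives the same guarantee for CGS as for MGS, as the experiments in [5] suggested.

## References

[1] N. N. Abdelmalek, *Round off error analysis for Gram–Schmidt method and solution of linear least squares problems*, BIT, 11 (1971).

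[2] J. L. Barlow and A. Smoktunowicz, *Reorthogonalized block classical Gram–Schmidt*, Numer. Math., 123 (2013), pp. 395–423; arXiv:1108.4209.

[3] Å. Björck, *Solving linear least squares problems by Gram–Schmidt orthogonalization*, BIT, 7 (1967), pp. 1–21.

[4] J. W. Daniel, W. B. Gragg, L. Kaufman, and G. W. Stewart, *Reorthogonalization and stable algorithms for updating the Gram–Schmidt QR factorization*, Math. Comp., 30 (1976), pp. 772–795.

[5] L. Giraud and J. Langou, *A robust criterion for the modified Gram–Schmidt algorithm with selective reorthogonalization*, SIAM J. Sci. Comput., 25 (2003), pp. 417–441.

[6] L. Giraud, J. Langou, and M. Rozložník, *On the round-off error analysis of the Gram–Schmidt algorithm with reorthogonalization*, Technical Report TR/PA/02/33, CERFACS, Toulouse, 2002.

[7] L. Giraud, J. Langou, M. Rozložník, and J. van den Eshof, *Rounding error analysis of the classical Gram–Schmidt orthogonalization process*, Numer. Math., 101 (2005), pp. 87–100.

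[8] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[9] W. Hoffmann, *Iterative algorithms for Gram–Schmidt orthogonalization*, Computing, 41 (1989), pp. 335–348.

[10] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, NJ, 1980.

[11] A. Ruhe, *Numerical aspects of Gram–Schmidt orthogonalization of vectors*, Linear Algebra Appl., 52/53 (1983), pp. 591–601.

[12] S. Thomas, E. Carson, M. Rozložník, A. Carr, and K. Świrydowicz, *Iterated Gauss–Seidel GMRES*, arXiv:2205.07805.

[13] J. M. Varah, *A lower bound for the smallest singular value of a matrix*, Linear Algebra Appl., 11 (1975), pp. 3–5.
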